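# Source Distinguishability with Finite Sequences: the Security Margin Lost by Not Knowing the Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barni and Tondi showed that two memoryless sources on a fixed finite alphabet remain asymptotically distinguishable as long as the attacker's distortion is below their Earth Mover Distance (EMD). This Security Margin is unchanged when the defender has only a training sequence. We determine how far this invariance extends to finite lengths and large alphabets, for every additive distortion given by a compact metric of diameter one. Our measure is the worst-case part of the margin that the defender must give up to keep both error probabilities below a fixed level $\alpha<1/4$. With $n$ test samples and known sources, this loss is of order $n^{-1/2}$ on every alphabet. With $N$ training samples, also seen by the attacker, it equals the largest expected EMD between a source and the type of $\min(n,N)$ of its samples, up to factors depending only on $\alpha$. Thus the margin is preserved exactly when the types converge in EMD, uniformly over the sources. When only the null source is known, we characterize the loss for each such source separately. We also bound the asymptotic constant on fixed finite alphabets, with matching leading terms for large Hamming alphabets. Finally, we give an example in which hiding the training sequence from the attacker changes the loss from total to negligible.

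## I. Introduction

Many detectors used in forensics and security examine data that an adversary has been able to retouch. The source identification game [2] is a basic model of this situation. A Defender (D) decides whether a sequence was emitted by a memoryless source $X$. An Attacker (A) holds a sequence emitted by another source $Y$ and tries to have it accepted, at the price of a per-letter distortion of at most $L$. In the version with training data [3], D knows $X$ only through a sample.

Barni and Tondi [1] identified the largest distortion that D can withstand, which they call the Security Margin. It equals $\mathrm{EMD}(P_X,P_Y)$, both with known sources and with training data. Later work treats corrupted training sequences [4] and attacks under both hypotheses [5]. In these results the alphabet is fixed and the lengths tend to infinity.

### A. Contribution

When the symbols are image blocks or feature vectors, the alphabet is often larger than the available sequences. One could hope that the invariance found in [1] survives there. After all, D has only one bit to decide, and without an attacker, testing a distribution can take far fewer samples than learning it. We prove that for metric distortions no such saving exists.

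Let $r_P(m)$ be the expected EMD between $P$ and the type of $m$ samples from $P$, and let $R(m)=\sup_P r_P(m)$. The *margin loss* is the smallest gap between $L$ and the Security Margin that guarantees a reliable decision (Definition 1). For memoryless sources on a compact metric alphabet of diameter one, our results are the following.

1. The loss is of order $n^{-1/2}$ if D knows both sources, $r_{P_X}(n)+n^{-1/2}$ if D knows only $P_X$, and $R(\min(n,N))$ if D has only a training sequence shared with A. The constants depend only on the error level (Theorem 1, Section III).
2. The lower bounds come from attacks that work against all tests at once, including randomized tests and tests that use more than first order statistics (Theorems 3 and 5, Sections IV and V).
3. For every $P$ and all $M\ge m$, we have $\sqrt M\,r_P(M)\ge\frac13\sqrt m\,r_P(m)$. This inequality is needed for the attack on training data (Theorem 4, Section V).
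4. On a fixed finite alphabet, with $N$ proportional to $n\to\infty$, the loss is $(w+O(\sqrt w))\sqrt{1/n+1/N}$. Here $w$ is an explicit Gaussian mean (Theorem 6, Section VI).
5. For the Hamming distortion on $k$ symbols and $\sqrt k\ll N\ll k\ll n$, the loss tends to one if A sees the training sequence, and to zero otherwise (Theorem 7, Section VII).

The closest earlier result is due to Acharya, Sun and Zhang [6]. They treat the Hamming distortion on $k$ symbols with a known null distribution. In the worst case over that distribution, they show that the smallest detectable distance is of order
$$k^{1/4}n^{-1/2}+L+\sqrt{kL/n}+(kL^2/n)^{1/4},$$
capped at one. This gives the order of the loss in that case, and our passage from couplings to attacks (Property 1) is adapted from their work. Their coupling is specific to the uniform distribution and the Hamming metric. The main new tool here, Lemma 1, applies to every source and every metric.

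Testing in EMD without an attacker is studied in [7]. The lower bounds for estimating the EMD in [8] match the error of the empirical distribution up to a logarithmic factor. Estimation bounds cannot give point 1, because in the Hamming case $O(k/\log k)$ samples suffice to estimate the distance to constant accuracy [9]. Point 3 improves an inequality of Boedihardjo [10, Lemma 4.5], namely $r_P(jm)\ge r_P(m)/(11\sqrt{j\ln(2jm)})$, by removing the logarithm.

Section II fixes the notation. Section III defines the games, states the main theorem and proves its direct part. Sections IV and V prove the converse. Section VI evaluates the loss, Section VII considers secret training data, and Section VIII concludes. Two technical proofs are in the Appendix.

## II. Notations and definitions

The alphabet $(\mathcal X,d)$ is a compact metric space, possibly finite, scaled to have diameter one. The per-letter distortion is $\bar d(y^n,z^n)=\frac1n\sum_i d(y_i,z_i)$. The type of $x^n$ is $P_{x^n}=\frac1n\sum_i\delta_{x_i}$.

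For a signed measure $\mu$ of total mass zero, let $\|\mu\|$ be the maximum of $\int f\,d\mu$ over 1-Lipschitz functions $f$. Kantorovich duality gives $\mathrm{EMD}(P,Q)=\|P-Q\|$. Moreover, $\|P_{y^n}-P_{z^n}\|$ is the smallest distortion between $y^n$ and a rearrangement of $z^n$ [11].

For independent sequences $x^n$ and $t^N$ drawn from $P$, put
$$r_P(n)=E\|P_{x^n}-P\|,\qquad s_P(n)=n\,r_P(n),\qquad \rho_P(n,N)=E\|P_{x^n}-P_{t^N}\|,$$
$$R(n)=\sup_P r_P(n),\qquad \nu=\sqrt{1/n+1/N}.$$

Three facts follow from convexity of the norm. First, $r_P$ is non-increasing, since a type is the average of its leave-one-out types. Second, $s_P$ is non-decreasing, since adding an independent centered term cannot decrease an expected norm. Third,
$$r_P(n)\le\rho_P(n,N)\le r_P(n)+r_P(N).\tag{1}$$

A sum $S$ of $m$ independent random signs satisfies $E|S|\ge (ES^2)^{3/2}/(ES^4)^{1/2}\ge\sqrt{m/3}$. The uniform source on two points at distance one therefore gives
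$$R(m)\ge 1/(4\sqrt m).\tag{2}$$

We write $\asymp$ for equality up to positive factors depending only on the error level $\alpha$.

### A. Concentration and couplings

A random variable $F$ has *spread* $v$ if $\ln E e^{\lambda(F-EF)}\le\lambda^2v/8$ for every real $\lambda$. In that case each of the events $\{F\ge EF+\eta\}$ and $\{F\le EF-\eta\}$ has probability at most $e^{-2\eta^2/v}$.

A function of independent variables that changes by at most $c_i$ with the $i$-th variable has spread $\sum_i c_i^2$ [12]. If $F$ has spread $v_1$ conditionally on $W$, and $E[F\mid W]$ has spread $v_2$, then $F$ has spread $v_1+v_2$.

We also use Strassen's theorem [13], [11]. Over all couplings of two random sequences $x^n$ and $y^n$,
$$\min\Pr\{\bar d(y^n,x^n)>L\}=\sup_{B\text{ closed}}\big[\Pr\{x^n\in B\}-\Pr\{\bar d(y^n,B)\le L\}\big].\tag{3}$$

## III. The source identification games with finite sequences

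### A. Definition of the games and of the margin loss

Under $H_0$, D observes $x^n$ drawn from $P_X$. Under $H_1$, D observes an attacked version $z^n$ of a sequence $y^n$ drawn from $P_Y$.

*Defender's strategies.* D may use any test, possibly randomized and depending on $L$. We consider three levels of knowledge.

- In the $SI_{ks}$ game, the test may depend on $P_X$ and $P_Y$.
- In the $SI_{kx}$ game, it may depend on $P_X$ but not on $P_Y$.
- In the $SI_{tr}$ game, it depends on neither source, but D also observes an independent sequence $t^N$ drawn from $P_X$.

The first two games need not be separated in [1], because the asymptotically optimal acceptance region does not involve $P_Y$.

*Attacker's strategies.* A chooses a possibly randomized map $y^n\mapsto z^n$ with $\bar d(y^n,z^n)\le L$. In the $SI_{tr}$ game the map may depend on $t^N$. This is the case of equal training sequences analyzed in [1].

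*The payoff.* Let $P_{fp}$ be the probability of rejecting $H_0$ when it holds. In the $SI_{tr}$ game, we take its supremum over $P_X$. Let $P_{fn}$ be the probability of accepting $H_0$ under $H_1$. We fix $\alpha\in(0,1/4)$ and say that D wins if $P_{fp}\le\alpha$ and, for every attack, $P_{fn}\le\alpha$.

**Definition 1 (Margin loss).** A gap $\gamma>0$ is *achievable* if, for every $L\ge0$, D has a strategy that wins for all pairs of sources with
$$\mathrm{EMD}(P_X,P_Y)\ge L+\gamma .$$
In the first two games, $P_X=P$ is held fixed. The infima of the achievable gaps are denoted by $\Delta_{ks}(P,n)$, $\Delta_{kx}(P,n)$ and $\Delta_{tr}(n,N)$.

A defender who knows $P$ can simulate a training sequence. Hence
$$\Delta_{ks}(P,n)\le\Delta_{kx}(P,n)\le\Delta_{tr}(n,N)\le 1.\tag{4}$$

**Theorem 1.** *For every compact metric alphabet of diameter one, every $P$ and all $n,N\ge1$,*
$$\Delta_{ks}(P,n)\asymp\frac1{\sqrt n},\qquad \Delta_{kx}(P,n)\asymp r_P(n)+\frac1{\sqrt n},\qquad \Delta_{tr}(n,N)\asymp R(\min(n,N)).$$

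The proof is completed in Section V-C.

### B. Achievable gaps

The direct part is a standard concentration argument.

**Theorem 2.** *With $a_\alpha=\sqrt{2\ln(1/\alpha)}$,*
$$\Delta_{ks}(P,n)\le \frac{a_\alpha}{\sqrt n},\qquad \Delta_{kx}(P,n)\le r_P(n)+\frac{a_\alpha}{\sqrt n},\qquad \Delta_{tr}(n,N)\le\sup_P\rho_P(n,N)+a_\alpha\nu .$$

*Proof.* Let $f$ be a 1-Lipschitz function attaining $\|P_Y-P_X\|$. Define a statistic $T$ of the observed sequence $z^n$, and numbers $\tau$ and $v$, as follows.

| Game | $T$ | $\tau$ | $v$ |
|---|---|---|---|
| $SI_{ks}$ | $\int f\,d(P_{z^n}-P_X)$ | $0$ | $1/n$ |
| $SI_{kx}$ | $\mathrm{EMD}(P_{z^n},P_X)$ | $r_{P_X}(n)$ | $1/n$ |
| $SI_{tr}$ | $\mathrm{EMD}(P_{z^n},P_{t^N})$ | $\sup_P\rho_P(n,N)$ | $\nu^2$ |

On unattacked data, $T$ has spread $v$. Its mean is at most $\tau$ under $H_0$. Under $H_1$ its mean is at least $\|P_Y-P_X\|$, by Jensen's inequality. An attack changes $T$ by at most $L$.

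Let D accept $H_0$ when $T\le\tau+\eta$. If $\|P_Y-P_X\|\ge L+\tau+2\eta$, both error probabilities are at most $e^{-2\eta^2/v}$. Now take $2\eta=a_\alpha\sqrt v$. ∎

When $N$ is proportional to $n$, any fixed excess of the gap over $\tau$ therefore gives two positive error exponents, as required in [1].

## IV. The margin loss with an unknown alternative

### A. From couplings to attacks

We will choose the sources at random and make the attacked data imitate the null hypothesis.

**Property 1.** *Let $(P_X,P_Y)$ be random. Given this pair, let $y^n$ and $t^N$ be drawn independently from $P_Y$ and $P_X$. Suppose that $z^n$ is defined on the same probability space, that the law of $(z^n,t^N)$ is a mixture of laws $Q^n\times Q^N$, and that*
$$\Pr\{\bar d(y^n,z^n)>L\}+\Pr\{\|P_X-P_Y\|<\delta\}\le\varepsilon<1 .$$
*Then a single attack of distortion $L$ has the following property in the $SI_{tr}$ game. For every test, some pair with $\|P_X-P_Y\|\ge\delta$ has $P_{fp}+P_{fn}\ge1-\varepsilon$. If $\varepsilon<1-2\alpha$, the margin loss is at least $\delta-L$.*

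*The same holds in the $SI_{kx}$ game if $P_X=P$ is fixed, $t^N$ is omitted and $z^n\sim P^n$. It holds in the $SI_{ks}$ game if $P_Y$ is fixed as well.*

*Proof.* A samples $z^n$ from its conditional law given $(y^n,t^N)$. It outputs $z^n$ if the distortion constraint is met, and $y^n$ otherwise.

Every test accepts $(z^n,t^N)$ with probability at least $1-P_{fp}$. So the average of $P_{fn}$ over the sources is at least $1-P_{fp}-\Pr\{\bar d(y^n,z^n)>L\}$. Pairs at distance less than $\delta$ contribute at most their probability to this average. Hence some remaining pair has $P_{fn}\ge1-P_{fp}-\varepsilon$. This exceeds $\alpha$ when $P_{fp}\le\alpha$ and $\varepsilon<1-2\alpha$. ∎

### B. The cost of hiding repetitions

As in the usual birthday argument, a source built from random samples of $P$ reveals itself only by repeating them. Replacing a repeated symbol with a fresh one may cost a constant distortion. The next lemma shows that the other samples provide cover, which lowers the cost to about $r_P(n)$.

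A *pattern* is a partition of the positions $\{1,\dots,n\}$ into blocks. It generates a random sequence by drawing an independent symbol from $P$ for each block, and writing that symbol in all positions of the block.

**Lemma 1.** *Let $u^n$ be generated by a pattern with at least $b$ singleton blocks. Let $q$ be the number of unordered pairs of positions that share a block. If $F$ is symmetric and 1-Lipschitz in each coordinate, and $x^n\sim P^n$, then*
$$|EF(u^n)-EF(x^n)|\le q\,r_P(b+1).$$

*Proof.* Take a block of size $j\ge2$ and detach one of its positions, making it a singleton. This lowers $q$ by $j-1$ and preserves the existing singletons. Repeating the operation ends at the pattern that generates $P^n$. It therefore suffices to show that one operation changes $EF$ by at most $(j-1)r_P(b+1)$.

Let $X_0$ be the symbol of the chosen block, and let $X_1,\dots,X_b$ be the symbols of $b$ singletons. Let $W$ be the type of $(X_0,\dots,X_b)$. Condition on $W$ and on the symbols of all the other blocks.

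For $x\in\mathcal X$, let $g(x)$ be the value of $F$ on a sequence consisting of

- the $b+1$ symbols described by $W$,
- $j-1$ copies of $x$, and
- the contents of the other blocks.

Since $F$ is symmetric, the conditioning determines $g$. The function $g$ is $(j-1)$-Lipschitz.

Before the operation, $F$ equals $g(X_0)$. By exchangeability, the conditional law of $X_0$ is $W$. After the operation, we may let the detached position keep $X_0$ and give the other $j-1$ positions an independent symbol $X'\sim P$. Then $F$ equals $g(X')$. The change in expectation is thus
$$\Big|E\int g\,d(W-P)\Big|\le(j-1)\,E\|W-P\|=(j-1)\,r_P(b+1).\qquad∎$$

### C. Lower bound for the $SI_{kx}$ game

**Theorem 3.** *Fix $P_X=P$, $\theta\in(0,1)$ and $\eta>0$, and let*
$$L=\frac{\theta^2}{2(1-\theta)}\,r_P(n)+2\eta,\qquad \delta=\theta\,r_P(n)-\eta .$$
*There is an attack of distortion $L$ such that, for every test, some $P_Y$ with $\mathrm{EMD}(P,P_Y)\ge\delta$ has $P_{fp}+P_{fn}\ge1-2e^{-n\eta^2}$. In particular,*
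$$\Delta_{kx}(P,n)\ge\frac{r_P(n)}4-\frac4{\sqrt n}.\tag{5}$$

*Proof.* Draw $a^n$ from $P^n$ and let
$$P_Y=(1-\theta)P+\theta P_{a^n}.$$
Put $\varepsilon_0=e^{-n\eta^2}$. The distance $\|P_Y-P\|=\theta\|P_{a^n}-P\|$ has mean $\theta r_P(n)$ and spread $1/n$. It is below $\delta$ with probability at most $\varepsilon_0$.

Generate $y^n$ by marking each position independently with probability $\theta$. A marked position copies $a_I$, for its own independent uniform index $I$. An unmarked position receives a fresh sample from $P$.

Given the marks and the indices, but not $a^n$, the sequence $y^n$ is generated by a pattern. Let $b$ be the number of unmarked positions, and let $q$ be as in Lemma 1. Two given positions share a block with probability $\theta^2/n$. Conditionally on this event, $b$ is binomial with parameters $n-2$ and $1-\theta$, so the mean of $1/(b+1)$ is at most $1/((n-1)(1-\theta))$. Since $r_P(b+1)\le s_P(n)/(b+1)$ on this event,
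$$E[q\,r_P(b+1)]\le\binom n2\frac{\theta^2}{n}\,\frac{s_P(n)}{(n-1)(1-\theta)}=n\kappa,\qquad \kappa:=\frac{\theta^2r_P(n)}{2(1-\theta)}.$$
For $n=1$ the bound $n\kappa$ holds because $q=0$.

Now let $F$ be any function that is 1-Lipschitz for $\bar d$, and let $x^n\sim P^n$. Both $x^n$ and $y^n$ are exchangeable, so averaging $F$ over permutations changes neither expectation. Lemma 1, applied to $n$ times this average, gives
$$EF(y^n)\le EF(x^n)+\kappa.\tag{6}$$

The variable $F(x^n)$ has spread $1/n$, and so does $F(y^n)$ given $a^n$. Changing one entry of $a^n$ affects an expected fraction $\theta/n$ of the positions, so $E[F(y^n)\mid a^n]$ has spread $1/n$. Hence $F(y^n)$ has spread $2/n$.

We can now bound the bracket in (3) by $\varepsilon_0$. This is immediate if $\Pr\{x^n\in B\}\le\varepsilon_0$. Otherwise take $F=\bar d(\cdot,B)$. As $F(x^n)$ vanishes with probability greater than $\varepsilon_0$, concentration forces $EF(x^n)<\eta$. By (6), $EF(y^n)<\kappa+\eta$. Therefore
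$$\Pr\{\bar d(y^n,B)>\kappa+2\eta\}\le\varepsilon_0,$$
and the bracket is again at most $\varepsilon_0$.

By (3), $y^n$ can be coupled with a sequence $z^n\sim P^n$ so that $\Pr\{\bar d(y^n,z^n)>L\}\le\varepsilon_0$. Property 1 gives the first claim. For (5), take $\theta=1/2$ and $\eta=4/(3\sqrt n)$, so that $2\varepsilon_0<1/2$. ∎

Apart from the fluctuation terms, the distance between the sources is linear in $\theta$, while the distortion needed to hide it is quadratic for small $\theta$.

## V. Extension to source identification with training data

By (4), Theorem 3 also applies to the $SI_{tr}$ game. It remains to show that a long test sequence cannot compensate for a short training sequence.

### A. How fast the empirical EMD can decrease

**Theorem 4.** *For every $P$ and all integers $j,m\ge1$,*
$$r_P(j^2m)\ge\frac{2}{3j}\,r_P(m).\tag{7}$$
*Consequently, $\sqrt M\,r_P(M)\ge\frac13\sqrt m\,r_P(m)$ whenever $M\ge m$.*

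*Proof.* Consider a pattern with $m$ blocks of size $j$ and $b=mj(j-1)$ further singletons. Its length is $\ell=j^2m\ge b+1$, and $q=b/2$.

Let $F(u^\ell)=\|\sum_i(\delta_{u_i}-P)\|$. Averaging over the $b$ singletons inside the norm gives $EF(u^\ell)\ge j\,s_P(m)$. By Lemma 1,
$$j\,s_P(m)\le s_P(\ell)+\frac b2\,r_P(b+1)\le s_P(\ell)+\frac12s_P(b+1)\le\frac32\,s_P(\ell).$$
This is (7). For general $M$, take $j=\lfloor\sqrt{M/m}\rfloor\ge\frac12\sqrt{M/m}$. Then
$$s_P(M)\ge s_P(j^2m)\ge\tfrac13\sqrt{M/m}\;s_P(m).\qquad∎$$

The square root cannot be improved, as any non-degenerate source on two points shows. The proofs of Lemma 1 and Theorem 4 do not use boundedness. They hold on any Polish metric space when $P$ has a finite first moment.

### B. Lower bound for the $SI_{tr}$ game

**Theorem 5.** *Fix $P$, an integer $M\ge2N$ and $\eta>0$, and let*
$$L=\frac NM\,\rho_P(N,N)+\eta,\qquad \delta=\rho_P(M,M)-\eta .$$
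*There is an attack of distortion $L$, using $t^N$, such that for every test some pair with $\mathrm{EMD}(P_X,P_Y)\ge\delta$ has $P_{fp}+P_{fn}\ge1-2e^{-2\eta^2/\nu^2}$. In particular,*
$$\Delta_{tr}(n,N)\ge\frac{R(N)}{18}-2\nu.\tag{8}$$

*Proof.* Draw $a^M$ and $b^M$ independently from $P^M$, and let $P_X=P_{a^M}$ and $P_Y=P_{b^M}$. Their distance has mean $\rho_P(M,M)$ and spread $2/M\le\nu^2$.

Let $I_1,\dots,I_n$ and $J_1,\dots,J_N$ be independent uniform indices in $\{1,\dots,M\}$. Set $y_i=b_{I_i}$ and $t_l=a_{J_l}$. The idea is to imitate only the part of $P_X$ that the training sequence has revealed.

As a function of $J=(J_1,\dots,J_N)$ alone, choose a set $S$ of exactly $N$ indices containing every $J_l$. Let $\pi$ be a permutation of $S$ minimizing $\sum_{u\in S}d(b_u,a_{\pi(u)})$, extended by the identity outside $S$. Define
$$c_u=\begin{cases}a_u,&u\in S,\\ b_u,&u\notin S,\end{cases}\qquad\qquad z_i=c_{\pi(I_i)}.$$

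For each value of $J$, the sequence $c^M$ has law $P^M$. Hence $c^M$ is independent of $J$. Since $t_l=c_{J_l}$, the training symbols are i.i.d. with law $P_{c^M}$, given $c^M$. Given $(a^M,b^M,J)$, the indices $\pi(I_i)$ are independent and uniform, so the $z_i$ are i.i.d. with law $P_{c^M}$. Therefore, given $c^M$, the pair $(z^n,t^N)$ has exactly the law $(P_{c^M})^n\times (P_{c^M})^N$, as Property 1 requires.

It remains to bound the distortion. Given $(a^M,b^M,J)$, the variables $d(y_i,z_i)$ are i.i.d. in $[0,1]$, with mean
$$\frac1M\sum_{u\in S}d(b_u,a_{\pi(u)})=\frac NM\,\|P_{a_S}-P_{b_S}\|.$$
Here $a_S$ and $b_S$ are the subsequences indexed by $S$. For each $J$, this quantity has expectation $\frac NM\rho_P(N,N)$ and spread $2N/M^2\le1/N$. So $\bar d(y^n,z^n)$ has the same expectation and spread $\nu^2$. Property 1 now applies with $\varepsilon=2e^{-2\eta^2/\nu^2}$.

For (8), take $M=36N$ and $\eta=\nu$, so that $\varepsilon<1/2$. By (1), and by (7) with $j=6$,
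$$\delta-L\ge r_P(36N)-\frac{2r_P(N)}{36}-2\nu\ge\frac{r_P(N)}{18}-2\nu .$$
Taking the supremum over $P$ finishes the proof. ∎

### C. Proof of Theorem 1

The negative terms in (5) and (8) are absorbed by the following lemma, proved in Appendix A.

**Lemma 2.** *There is $c_\alpha>0$, depending only on $\alpha$, such that $\Delta_{ks}(P,n)\ge c_\alpha/\sqrt n$ for all $P$ and $n$. Moreover, $\Delta_{tr}(n,N)\ge1/(4\sqrt N)$.*

The three upper bounds of Theorem 1 follow from Theorem 2, (1) and (2). The lower bound on $\Delta_{ks}$ is in Lemma 2.

By (4) and Lemma 2, $n^{-1/2}\le\Delta_{kx}(P,n)/c_\alpha$. Then (5) gives
$$r_P(n)\le(4+16/c_\alpha)\,\Delta_{kx}(P,n).$$
These two inequalities prove the lower bound on $\Delta_{kx}$. Taking the supremum over $P$ and using (4), we also get $R(n)\le(4+16/c_\alpha)\Delta_{tr}(n,N)$. This settles the case $n\le N$.

If $N<n$, then $\nu\le\sqrt{2/N}\le4\sqrt2\,\Delta_{tr}(n,N)$. Hence (8) gives $R(N)\le18(1+8\sqrt2)\,\Delta_{tr}(n,N)$. ∎

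## VI. Margin loss computation

### A. Growing alphabets

For $0<\epsilon\le1$, let $K(\epsilon)\ge2$ be the largest number of symbols with pairwise distances at least $\epsilon$.

**Property 2.** *For every $m$ and $\epsilon$,*
$$\frac\epsilon{12}\min\Big\{1,\sqrt{K(\epsilon)/m}\Big\}\le R(m)\le2\epsilon+\frac12\sqrt{K(\epsilon)/m}.$$
*Hence, along any sequence of alphabets and lengths, $\Delta_{tr}\to0$ if and only if $K(\epsilon)/\min(n,N)\to0$ for every fixed $\epsilon$.*

*Proof.* Let $P$ be uniform on $K=K(\epsilon)$ such symbols. The mass of each unobserved symbol must travel at least $\epsilon$, so $r_P(K)\ge\epsilon(1-1/K)^K\ge\epsilon/4$. The lower bound follows from monotonicity if $m\le K$, and from Theorem 4 if $m>K$.

For the upper bound, round each symbol to the nearest of these $K$ points. By maximality, this moves any source and its type by at most $\epsilon$ each. After rounding, the EMD is at most the total variation distance. The mean of that distance is at most $\frac12\sqrt{K/m}$, by the Cauchy–Schwarz inequality. The last claim follows from Theorem 1. ∎

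*1) Scalar sources under the $L_1$ distance.* Let $d(i,j)=|i-j|/(k-1)$ on $k$ levels. The EMD is the average absolute difference of the cumulative distributions at the first $k-1$ levels. Thus $R(m)\le1/(2\sqrt m)$, and $\Delta_{tr}\asymp\nu$ for every $k$.

Here the invariance of [1] extends to alphabets of any size, but the detector must change. The generalized likelihood ratio used in [1] takes its maximum value when the two types have disjoint supports. For a uniform source with $k\ge2nN$, this happens under $H_0$ with probability at least $1/2$. A deterministic threshold on that ratio with $P_{fp}\le\alpha$ must then accept every sequence.

*2) Vector sources.* Consider $[0,1]^D$ with the normalized Euclidean distance, and put $m=\min(n,N)\ge2$. The optimal matching estimates of [15], [16] give the order of $R(m)$. Up to factors depending on $D$ and $\alpha$, the loss $\Delta_{tr}$ is
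$$\sqrt{(\log m)/m}\quad(D=2),\qquad\qquad m^{-1/D}\quad(D\ge3).$$
With known sources, the loss remains of order $n^{-1/2}$ in every dimension.

*3) Hamming distortion.* Here $K(\epsilon)=k$ for every $\epsilon$, so
$$\Delta_{tr}\asymp\min\Big\{1,\sqrt{k/\min(n,N)}\Big\}.$$
The margin can disappear entirely. Suppose that $n,N\to\infty$ and $N/k\to0$. In Theorem 5, take $P$ uniform, $M=\lceil\sqrt{kN}\rceil$ and $\eta=\sqrt\nu$. A type of length $M$ has at most $M$ symbols in its support, so $\rho_P(M,M)\ge r_P(M)\ge1-M/k$. We obtain
$$L\to0,\qquad\delta\to1,\qquad P_{fp}+P_{fn}\ge1-o(1).\tag{9}$$
Thus a vanishing distortion defeats every test on some pair of sources whose Security Margin is almost the largest possible. This holds however fast $n$ grows.

### B. Fixed alphabets

In the regime of [1] we can also estimate the constant. For a finite alphabet, let $G_P$ be the centered Gaussian vector with covariance $\mathrm{diag}(P)-PP^{\mathsf T}$, viewed as a signed measure of mass zero. Put
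$$w=\max_P E\|G_P\| .$$

**Theorem 6.** *Fix a finite metric alphabet of diameter one. If $n\to\infty$ and $N/n\to c\in(0,\infty)$, then*
$$w-3\sqrt w\le\liminf\frac{\Delta_{tr}(n,N)}{\nu}\le\limsup\frac{\Delta_{tr}(n,N)}{\nu}\le w+a_\alpha .$$

The proof is in Appendix B. When $w$ is large, the EMD test of Theorem 2 is therefore optimal even in its leading constant.

For the Hamming distortion, $E\|G_P\|=\sum_a\sqrt{P(a)(1-P(a))/(2\pi)}$. By concavity, $w=\sqrt{(k-1)/(2\pi)}$. For long sequences the loss is then
$$\sqrt{\frac{k-1}{2\pi}\Big(\frac1n+\frac1N\Big)},$$
with relative error $O(k^{-1/4})$ at fixed $\alpha$.

## VII. The margin loss with a secret training sequence

It is observed in [1] that the Security Margin is the same whether or not the players share their training data. On large alphabets the two situations can be as different as possible.

**Theorem 7.** *Consider the Hamming distortion on $k$ symbols, and suppose that the attack cannot depend on $t^N$. There is $C=C(\alpha)$ such that a gap $\gamma\in(0,1]$ is achievable whenever $n\ge Ck/\gamma^2$ and $N\ge C\sqrt k/\gamma^2$.*

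*In particular, if $N/\sqrt k\to\infty$, $N/k\to0$ and $n/k\to\infty$, the loss tends to zero with a secret training sequence and to one with a shared one.*

*Proof.* We use the tester of Daskalakis, Kamath and Wright [14, Theorem 1]. Given $Q$ and $O(\sqrt k/\epsilon^2)$ samples from $P$, it distinguishes $\chi^2(P,Q)\le\epsilon^2$ from Hellinger distance at least $\epsilon$. The second case includes total variation distance at least $\sqrt2\,\epsilon$. Repetition and a majority vote reduce the error probability to $\alpha/2$.

From the observed sequence, D forms $Q(a)=(nP_{z^n}(a)+1)/(n+k)$. D then runs the tester on $t^N$, which is independent of $Q$, with $\epsilon^2=\gamma^2/8$.

Under $H_0$, the bound $E[1/(V+1)]\le1/((n+1)p)$ for a binomial $(n,p)$ variable $V$ gives
$$E\chi^2(P_X,Q)=E\sum_a\frac{P_X(a)^2}{Q(a)}-1\le\frac{n+k}{n+1}-1\le\frac kn .$$
Under $H_1$, the triangle inequality gives
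$$\|Q-P_X\|\ge\gamma-\|P_{y^n}-P_Y\|-k/n,$$
and $E\|P_{y^n}-P_Y\|\le\frac12\sqrt{k/n}$.

For large $C$, Markov's inequality shows that $\chi^2(P_X,Q)\le\gamma^2/8$ under $H_0$ and $\|Q-P_X\|\ge\gamma/2$ under $H_1$, each with probability at least $1-\alpha/2$. Both error probabilities are then at most $\alpha$. The statement about shared training data follows from (9). ∎

## VIII. Conclusions

For memoryless sources and compact metric distortions, replacing known sources by shared training data costs a part of the Security Margin. In the worst case, that part is comparable to the largest mean EMD between a source and its type. Comparing the two types in EMD attains this loss, and no test improves on it by more than a factor depending on the error level. The invariance proved in [1] therefore holds uniformly over the sources exactly when both sequences are long compared with the number of distinguishable symbols at every fixed resolution.

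Our converse uses Kantorovich duality for an additive metric cost. It does not cover the squared error or the $L_\infty$ constraint, also studied in [1], and we leave those cases open.

## Appendix

### A. Proof of Lemma 2

Let $a$ and $b$ be symbols at distance one. By the triangle inequality, we may assume that $\mu=\int d(x,a)\,dP(x)\ge1/2$. Take $P_Y=(1-\theta)P+\theta\delta_a$, so that $\|P_Y-P\|=\theta\mu$.

Draw $z^n$ from $P^n$. Obtain $y^n$ by replacing each symbol with $a$, independently with probability $\theta$. The variables $d(y_i,z_i)$ are i.i.d. in $[0,1]$, with mean $\theta\mu$.

First take $\theta=1/2$. The variance of these variables is then at least $\mu^2/4\ge1/16$. Let $\Phi$ be the standard normal distribution function, and choose $\beta>0$ with $\Phi(-4\beta)>2\alpha$. Put $L=\mu/2-\beta/\sqrt n$. By the Berry–Esseen theorem, there is $n_0=n_0(\alpha)$ such that, for $n\ge n_0$, we have $L\ge0$ and
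$$\Pr\{\bar d(y^n,z^n)\le L\}>2\alpha .$$
Property 1 gives $\Delta_{ks}(P,n)\ge\beta/\sqrt n$.

For $n<n_0$, take $\theta=1/(2n)$ and $L=0$. The two sequences differ with probability at most $1/2$. Property 1 gives $\Delta_{ks}(P,n)\ge1/(4n)\ge1/(4\sqrt{n_0n})$.

For the second claim, let $L=0$ and let $P_Y=U$ be uniform on $\{a,b\}$. Let $P_X$ give these two symbols the probabilities $\frac12\pm\frac1{4\sqrt N}$. The divergence of $P_X$ from $U$ is at most $\chi^2(P_X,U)=1/(4N)$ nats. By Pinsker's inequality, $U^n\times P_X^N$ and the null law $U^n\times U^N$ are within total variation distance $1/2$. So $P_{fp}\le\alpha$ forces $P_{fn}\ge1/2-\alpha>\alpha$, although $\|P_X-P_Y\|=1/(4\sqrt N)$. ∎

### B. Proof of Theorem 6

We write $\Rightarrow$ for convergence in law.

*Upper bound.* Any sequence of sources $P_n$ has a subsequence converging to some $P$. Along it, the central limit theorem for triangular arrays gives $\nu^{-1}(P_{x^n}-P_{t^N})\Rightarrow G_P$. The second moments are bounded, so $\rho_{P_n}(n,N)/\nu\to E\|G_P\|\le w$. The bound follows from Theorem 2.

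*Lower bound.* The function $w_P=E\|G_P\|$ is continuous in $P$, and the claim is trivial if $w\le9$. It is therefore enough to prove the bound $w_P-3\sqrt{w_P}$ for each $P$ with full support and $w_P>9$.

For a 1-Lipschitz $f$, the variance of $\int f\,dG_P$ is $\mathrm{Var}_P(f)\le1/4$. Thus $\|G_P\|$ is a $\frac12$-Lipschitz function of a standard Gaussian vector. The Gaussian Poincaré inequality bounds its variance by $1/4$, and so
$$\Pr\big\{\big|\,\|G_P\|-w_P\big|\ge2\big\}\le1/16.\tag{A1}$$

Fix $\sigma>0$, and put
$$u=\sqrt{1+\sigma^2},\qquad L=\nu(u-1)(w_P+2),\qquad\delta=\nu\sigma(w_P-2).$$
Draw $P_X$ from the Dirichlet law with parameter vector $\sqrt N P$. Let $G'$ be an independent copy of $G_P$. Set $P_Y=P_X+\sigma\nu G'$ if this is a probability vector, and $P_Y=P_X$ otherwise. Since $P_X\to P$ in probability and $P$ has full support, the second case has vanishing probability. By (A1),
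$$\Pr\{\|P_X-P_Y\|<\delta\}\le1/16+o(1).\tag{A2}$$
Given the sources, draw $x^n$ and $t^N$ from $P_X$, and $y^n$ from $P_Y$, all independently.

Condition on any deterministic sequence of values of $t^N$ with $P_{t^N}\to P$. The conditional law of $P_X$ is Dirichlet with parameter $\sqrt NP+NP_{t^N}$, and its mean is $P_{t^N}+o(N^{-1/2})$. Represent this law by normalized independent Gamma variables. The central limit theorem then gives $\sqrt N(P_X-P_{t^N})\Rightarrow G_P$.

Given the sources, each of $\sqrt n(P_{x^n}-P_X)$ and $\sqrt n(P_{y^n}-P_Y)$ converges in law to $G_P$ whenever the sources tend to $P$. These sampling errors are thus asymptotically independent of $\sqrt N(P_X-P_{t^N})$ and $G'$. Adding covariances, we obtain, conditionally on $t^N$,
$$\frac{P_{x^n}-P_{t^N}}{\nu}\Rightarrow G_P,\qquad\frac{P_{y^n}-P_{t^N}}{u\nu}\Rightarrow G_P .$$

The Prokhorov distance between the laws of these two vectors tends to zero. By Strassen's theorem, they can be coupled so that their difference tends to zero in probability. Under that coupling,
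$$\nu^{-1}\|P_{y^n}-P_{x^n}\|\Rightarrow(u-1)\|G_P\| .$$

For each $t^N$, choose a coupling of the conditional laws of the two types that minimizes the probability that their distance exceeds $L$. Call this minimum $e_n(t^N)$. By the last display and (A1), $\limsup e_n(t^N)\le1/16$ along every sequence with $P_{t^N}\to P$. Since $P_{t^N}\to P$ in probability,
$$E\,e_n(t^N)\le1/16+o(1).\tag{A3}$$

Given $(y^n,t^N)$, draw a type $Q$ from the chosen coupling, conditionally on $P_{y^n}$. Choose $z^n$ uniformly among the sequences of type $Q$ nearest to $y^n$. Then $\bar d(y^n,z^n)=\|P_{y^n}-Q\|$.

This rule commutes with permutations of the positions. So, given $t^N$, the sequence $z^n$ is exchangeable, and its type has the same law as that of $x^n$. Hence $(z^n,t^N)$ has the law of $(x^n,t^N)$, which is a mixture of null laws.

By (A2), (A3) and Property 1, $\Delta_{tr}(n,N)\ge\delta-L$ for all large $n$. Since $u\le\sigma+1/(2\sigma)$,
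$$\frac{\delta-L}{\nu}\ge w_P+2-4\sigma-\frac{w_P+2}{2\sigma}.$$
With $\sigma^2=(w_P+2)/8$, the right-hand side equals $w_P+2-\sqrt{8(w_P+2)}$. This is at least $w_P-3\sqrt{w_P}$ for $w_P\ge1$. ∎
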